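# Additivity without Independence: What Avoiding the Sadistic Conclusion Implies under Invariance Axioms in Population Economics

Claude

*Autonomous unpublished manuscript*

## Abstract

The sadistic conclusion holds that adding people with negative well-being can be better than adding people with positive well-being. This study shows that ruling it out does almost all the work of the independence axiom, provided that comparisons of equally large populations do not depend on where the neutral level of well-being lies. All populations have at least three members. First, anonymous, strongly Paretian, and continuous same-number rankings can be made to avoid the sadistic conclusion at every neutral level if and only if they are generalized utilitarian apart from a term that depends only on which well-being levels are occupied. This term disappears under replication invariance. Second, under anonymity, weak Pareto, Pigou-Dalton transfer, and same-number cardinal full comparability, avoiding the sadistic conclusion leaves exactly two families of same-number rules up to ties, without any continuity assumption. One is utilitarianism with adjusted weights on the worst-off and the best-off person. The other counts only the two worst-off persons. Under these axioms, avoiding the repugnant conclusion as well forces maximin, again up to ties. Total utilitarianism is also characterized without any axiom of separability or risk.

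# 1. Introduction

Much of population ethics since Parfit (1984) has been a search for an alternative to total utilitarianism. That rule implies the *repugnant conclusion*: every population of excellent lives is worse than some huge population of lives barely worth living. Many alternatives imply the *sadistic conclusion* of Arrhenius (2000): adding lives not worth living can be better than adding lives worth living.

Sakamoto (2025) constructed an ordering that avoids both conclusions and satisfies anonymity, strong Pareto, Pigou-Dalton transfer, and extended continuity. He also showed that a much stronger requirement against sadism is equivalent to the *independence* axiom, under which unaffected people are irrelevant to a comparison. He left open the choice between two classes of orderings: the additive ones, which keep independence, and those, such as rank-dependent rules, which give it up. Behind this choice lies a basic question. How far can an ordering depart from additivity if it has only to avoid the original sadistic conclusion?

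An example suggests the answer. The Gini rule ranks three-person profiles by weights 5, 3, 1, counted from the worst-off, and four-person profiles by weights 7, 5, 3, 1. Consider

$$A=(-100,\,600,\,-1),\qquad B=(0,\,0,\,1),$$

$$C=(0,\,0,\,-1,\,-1),\qquad D=(-100,\,600,\,1,\,1).$$

The weighted sums are $97$, $1$, $-12$, and $-92$. Thus $A$ is better than $B$, and $C$ is better than $D$. Now $B$ and $C$ add positive and negative lives, respectively, to the same two people, and so do $D$ and $A$. To avoid the sadistic conclusion, $B$ must be at least as good as $C$, and $D$ at least as good as $A$. This is a cycle. The Gini rule therefore implies the sadistic conclusion *however population size is valued*.

This study determines which rules escape such cycles when same-number comparisons give no special role to the neutral level. It makes three contributions, all for populations of at least three.

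Firstly, it characterizes the anonymous, strongly Paretian, and continuous same-number rankings that can avoid the sadistic conclusion wherever the neutral level is placed. They are exactly those represented by

$$\sum_i g(u_i)+F(\text{the set of occupied well-being levels}).$$

On a bounded range of well-being, the second term is $O(\log n)$ for $n$ people. Under translation and replication invariance, only the utilitarian and exponential (Kolm-Pollak) rules remain.

Secondly, it gives a classification without continuity. Assume anonymity, weak Pareto, Pigou-Dalton transfer, and cardinal full comparability in same-number comparisons. Then even a very weak requirement against sadism forces these comparisons to follow, up to ties, either

$$\sum_i u_i+\alpha\min_i u_i-\beta\max_i u_i$$

or a weighted sum of the two lowest levels. This yields a characterization of total utilitarianism in which avoidance of the sadistic conclusion replaces independence.

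Thirdly, it shows that under those four axioms, an ordering that avoids both the repugnant and sadistic conclusions must follow maximin in same-number comparisons. Hence the axioms of Sakamoto's possibility theorem become inconsistent once cardinal full comparability is added.

The starting point is Lemma 1 of Sakamoto (2025), by which the first person added at zero well-being may matter while later ones do not. The classical characterizations of utilitarian and related rules assume separability (Deschamps and Gevers 1978; Blackorby and Donaldson 1984; Segal and Sobel 2002). Theorem 3 below is a counterpart of the Deschamps-Gevers theorem that does not.[1] Franz and Spears (2020) give conditions under which avoiding the sadistic conclusion is equivalent to mere addition, the principle that adding a positive life is never bad. Several orderings characterized here violate mere addition, so the problem does not reduce to that case. Tarsney and Thomas (2020) show that certain non-additive rules approach additive ones against a large background population of a given type. Here no functional form is assumed, and one function $g$ serves for all backgrounds.

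Section 2 sets out the axioms, Section 3 proves the theorems, and Section 4 discusses their limits.

[1] More recent derivations of utilitarianism use axioms on risk (Gustafsson et al. 2023) or invariance under concatenation of alternatives (Nebel 2024; Doi and Okamoto 2026). Neither is used here.

# 2. Basic Definitions and Axioms

A *list* is a finite sequence of real well-being levels. A *profile* is a list of length at least three, so the set of profiles is $U=\bigcup_{n\ge3}\mathbb R^n$. An ordering that also ranks smaller populations is covered through its restriction to $U$.

I write $(a,b)$ for the concatenation of lists, $n*t$ for $n$ copies of the level $t$, and $k\times u$ for $k$ copies of the list $u$. The entries of $u$ in increasing order are $u_{(1)}\le\dots\le u_{(n)}$, and $S(u)$ is the set of levels occurring in $u$. If $t\in S(u)$, passing from $u$ to $(u,t)$ is called *duplicating* $t$.

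A *social welfare ordering* (SWO) is a complete and transitive relation $\succcurlyeq$ on $U$. It *follows* a function $W$ in a class of comparisons if $W(u)>W(v)$ implies $u\succ v$ for those comparisons. Ties of $W$ are left open.

The first group of axioms follows Blackorby et al. (2005) and Sakamoto (2025).

***Avoidance of the Sadistic Conclusion.*** $(a,p)\succcurlyeq(a,q)$ whenever both are profiles, $a,p,q$ are nonempty, all entries of $p$ are positive, and all entries of $q$ are negative.

***Avoidance of the Repugnant Conclusion.*** There are $u\in U$ with positive entries and $\varepsilon>0$ such that $u\succcurlyeq m*\varepsilon$ for all $m\ge3$.

***Anonymity.*** Every profile is indifferent to its permutations.

***Weak Pareto.*** For $u,v\in\mathbb R^n$, if $u_i>v_i$ for all $i$, then $u\succ v$.

***Strong Pareto.*** For $u,v\in\mathbb R^n$, if $u_i\ge v_i$ for all $i$ and $u\ne v$, then $u\succ v$.

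***Pigou-Dalton Transfer.*** If $v$ arises from $u$ by a transfer from a better-off to a worse-off person that does not reverse their order, then $v\succcurlyeq u$.

***Extended Continuity.*** For all $u\in U$ and $m\ge3$, the sets $\{v\in\mathbb R^m: v\succcurlyeq u\}$ and $\{v\in\mathbb R^m: u\succcurlyeq v\}$ are closed. ***Continuity*** requires this only when $m$ is the size of $u$.

The invariance axioms below concern only profiles $u,v$ *of the same size*. They say nothing about the value of adding people. The profile $\lambda u+t$ has entries $\lambda u_i+t$, so everyone's level is transformed in the same way.

***Translation Invariance.*** $u\succcurlyeq v\leftrightarrow u+t\succcurlyeq v+t$ for all $t\in\mathbb R$.

***Cardinal Full Comparability.*** $u\succcurlyeq v\leftrightarrow \lambda u+t\succcurlyeq\lambda v+t$ for all $\lambda>0$ and $t\in\mathbb R$.

***Replication Invariance.*** $u\succcurlyeq v\leftrightarrow k\times u\succcurlyeq k\times v$ for all $k\ge1$.

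Total, average, and critical-level utilitarianism satisfy all three. So does every SWO whose same-number rule is leximin or Gini.

The last axiom of this section involves no cardinal scale. A planner may be settled on how to rank distributions among a given number of people, yet undecided on the level at which life becomes worth living. She may then ask that her distributive view not force sadism on her, wherever that level turns out to be.

***Avoidability at Every Neutral Level.*** For each $\theta\in\mathbb R$, some SWO $\succcurlyeq^\theta$ agrees with $\succcurlyeq$ in all same-number comparisons and satisfies Avoidance of the Sadistic Conclusion with "positive" and "negative" read as "above $\theta$" and "below $\theta$."

Avoidance of the Sadistic Conclusion and Translation Invariance together imply this axiom: let $u\succcurlyeq^\theta v\leftrightarrow u-\theta\succcurlyeq v-\theta$.

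Under Weak Pareto, define the *representative level* of $u\in\mathbb R^n$ by

$$E(u)=\sup\{t: u\succ n*t\}\in[u_{(1)},u_{(n)}].$$

Then $u\succ n*t$ for $t<E(u)$, and $n*t\succ u$ for $t>E(u)$. Hence $\succcurlyeq$ follows $E$ in same-number comparisons. Under Continuity, $u\sim n*E(u)$, and $E$ is a continuous representation of $\succcurlyeq$ on each $\mathbb R^n$.

Three classical facts will be used.

- **(H)** A nontrivial totally ordered abelian group that is connected in its order topology is isomorphic, as an ordered group, to $(\mathbb R,+)$. This follows from Hölder's theorem (Fuchs 1963, Chapter IV).
- **(M)** If $u,v\in\mathbb R^n$ have equal sums and $\sum_i(u_i-r)^+\ge\sum_i(v_i-r)^+$ for all $r$, then $v$ arises from $u$ by finitely many Pigou-Dalton transfers and a permutation (Marshall et al. 2011). This applies when some entries of $u$ are replaced by their average.
- **(T)** Let $g:\mathbb R\to\mathbb R$ be continuous and strictly increasing. If the mean $g^{-1}\big((g(s)+g(t))/2\big)$ commutes with adding a constant to both arguments, then $g$ is a positive affine transform of $g_\kappa(t)=(1-e^{-\kappa t})/\kappa$ for some real $\kappa$, where $\kappa=0$ means $g_\kappa(t)=t$ (Aczél 1966).

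# 3. Characterization and Impossibility Theorems

The first lemma is a same-number form of Sakamoto's Lemma 1. It needs no continuity across population sizes.[2]

**Lemma 1.** *Let an SWO satisfy Anonymity, Strong Pareto, Continuity, and Avoidability at Every Neutral Level. If $u,v\in U$ have the same size and both contain $t$, then $u\succcurlyeq v\leftrightarrow(u,t)\succcurlyeq(v,t)$.*

Proof. Write $u=(a,t)$ and $v=(b,t)$, and let $\{j,k\}=\{1,2\}$. It suffices to show that $(a,j*t)\succ(b,j*t)$ implies $(a,k*t)\succ(b,k*t)$.

By continuity of $E$, the list $a$ can be lowered slightly to $a'$ so that, for all small $\varepsilon>0$,

$$(a',k*(t+\varepsilon))\succcurlyeq^t(a',j*(t-\varepsilon))\succ^t(b,j*(t+\varepsilon))\succcurlyeq^t(b,k*(t-\varepsilon)).$$

The two ends have the same size, so $\succcurlyeq$ ranks them in the same way. Letting $\varepsilon\to0$ gives $(a',k*t)\succcurlyeq(b,k*t)$. Strong Pareto gives $(a,k*t)\succ(a',k*t)$. ∎

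[2] The property obtained resembles the column duplication axiom of Milnor (1954), but is much weaker: only a person who has the same level in both profiles may be duplicated.

Lemma 1 allows an unaffected person to be copied. It does not allow her level to be changed, as separability would. The next lemma shows that copying nevertheless acts additively. Let $U_\theta$ be the set of profiles containing $\theta$.

**Lemma 2.** *Under the assumptions of Lemma 1, for each $\theta$ there are a function $W_\theta:U_\theta\to\mathbb R$ and a continuous, strictly increasing $f_\theta:\mathbb R\to\mathbb R$ with $f_\theta(\theta)=0$ such that:*

1. *$W_\theta$ represents $\succcurlyeq$ on profiles of equal size in $U_\theta$, and $W_\theta(\theta,z)$ is continuous in $z$;*
2. *$W_\theta(u,t)=W_\theta(u)+f_\theta(t)$ whenever $u\in U_\theta$ and $t\in S(u)$;*
3. *for any finite set of levels, $W_\theta$ takes every real value on the profiles in $U_\theta$ containing those levels.*

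Proof. *Step 1: a common scale.* Compare two profiles in $U_\theta$ by adding copies of $\theta$ until their sizes agree and then applying $\succcurlyeq$. By Lemma 1, the result does not depend on the common size, so this defines an ordering of $U_\theta$. Let $X$ be the totally ordered set of its indifference classes $[u]$.

The classes of $n$-person profiles form a copy $X_n$ of the open real interval $\{E(\theta,z):z\in\mathbb R^{n-1}\}$. For $m>n$, the set $X_n$ lies in $X_m$ as the open subinterval $\{E((m-n+1)*\theta,z):z\in\mathbb R^{n-1}\}$. Hence $X=\bigcup_nX_n$ is connected in its order topology, and nonempty bounded subsets have suprema and infima. The map $z\mapsto[\theta,z]$ is continuous and strictly increasing in each coordinate.

For a list $p$, let $X(p)$ be the set of classes $[\theta,p,z]$, where $z$ is any list of length at least two. This is an increasing union of connected sets, hence an interval. By Lemma 1,

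$$T_t[u]=[u,t]\qquad(t\in S(u))$$

defines a strictly increasing map $T_t:X(t)\to X$.

*Step 2: $X(p)=X$ for every $p$.* Fix $t>\theta$. Strong Pareto gives $[u,t]>[u,\theta]=[u]$ for every $u\in U_\theta$. The classes $x_k=[\theta,p,k*t]$, $k\ge2$, lie in $X(p)\cap X(t)$ and satisfy $x_{k+1}=T_tx_k>x_k$.

Suppose they have a supremum $x=[u]$. Since $x_2<x<[u,t]$ and $X(t)$ is an interval, we can write $x=[\theta,t,z]$. Lower $z$ slightly to $z'$ so that

$$[\theta,t,z']<x<[\theta,t,z',t].$$

Some $x_k$ exceeds $[\theta,t,z']$, and then $x_{k+1}>T_t[\theta,t,z']>x$, a contradiction. So $X(p)$ is unbounded above. The same argument with $t<\theta$ shows that it is unbounded below. Thus $X(p)=X$.

*Step 3: the maps $T_t$.* Since $X(t)=X(t,t)=X$, each $T_t$ is an increasing bijection of $X$. Since $X(s,t)=X$, the maps $T_s$ and $T_t$ commute, and $T_sx<T_tx$ for $s<t$. The map $T_\theta$ is the identity.

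Moreover, $T_tx$ is continuous in $t$. Write $x=[\theta,t,z]$ and take $\varepsilon>0$. For $s$ near $t$ we have $[\theta,s,z-\varepsilon]<x<[\theta,s,z+\varepsilon]$, and hence

$$[\theta,s,s,z-\varepsilon]<T_sx<[\theta,s,s,z+\varepsilon].$$

Both bounds lie in any given neighborhood of $T_tx$ when $\varepsilon$ and then $|s-t|$ are small.

*Step 4: the group.* Let $G$ be the abelian group generated by the $T_t$. By Step 3, $\{T_tx:t\in\mathbb R\}$ is a neighborhood of $x$. So every orbit of $G$ is open, and by connectedness there is only one orbit. Because $G$ is abelian, an element fixing one point then fixes every point.

Thus, for fixed $x_0\in X$, the map $\gamma\mapsto\gamma x_0$ is a bijection from $G$ to $X$. The order that it induces makes $G$ a connected totally ordered group. By (H), there is an increasing bijection $h:X\to\mathbb R$ such that $h(T_tx)-h(x)$ depends only on $t$. Call this number $f_\theta(t)$, and put $W_\theta(u)=h([u])$. Steps 1–3 give all the stated properties. ∎

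These functions can be joined into one representation.

***Theorem 1.*** *Let an SWO on $U$ satisfy Anonymity, Strong Pareto, and Continuity. It satisfies Avoidability at Every Neutral Level if and only if there are a continuous, strictly increasing $g:\mathbb R\to\mathbb R$ and a real function $F$ on the nonempty finite subsets of $\mathbb R$ such that*

$$W(u)=\sum_i g(u_i)+F(S(u))\tag{1}$$

*is a continuous representation of $\succcurlyeq$ on each $\mathbb R^n$, $n\ge3$. The functions $g$ and $F$ are the same for all $n$.*

Proof. Suppose that (1) holds. Let $\succcurlyeq^\theta$ rank all profiles by $V(u)=W(u)-ng(\theta)$, where $n$ is the size of $u$. Let $p$ have $m$ entries, all above $\theta$, and let $q$ have $l$ entries, all below $\theta$. Then

$$V(a,p)>V(a,m*\theta)=V(a,l*\theta)>V(a,q),$$

as required.

For the converse, take the functions of Lemma 2 and put $g=f_0$.

*Step 1: a common unit.* Let $u$ contain $0,\theta,r,s,t$. By Lemma 2, $(u,s,t)\sim(u,r,r)$ is equivalent both to $f_\theta(s)+f_\theta(t)=2f_\theta(r)$ and to $g(s)+g(t)=2g(r)$. So the continuous function $g\circ f_\theta^{-1}$ preserves midpoints, and $g=\lambda_\theta f_\theta+g(\theta)$ for some $\lambda_\theta>0$.

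On $U_\theta$, put $V_\theta(u)=\lambda_\theta W_\theta(u)+ng(\theta)$. This function represents same-number comparisons in $U_\theta$, and

$$V_\theta(u,t)=V_\theta(u)+g(t)\qquad(t\in S(u)).\tag{2}$$

*Step 2: a common origin.* On $U_\theta\cap U_{\theta'}$, the difference $V_{\theta'}-V_\theta$ is unchanged by duplication. It also takes equal values at indifferent profiles of equal size. Two profiles with the same value of $W_\theta$ become indifferent when padded with $\theta$ to a common size. Hence the difference equals $\phi(W_\theta(u))$ for some $\phi:\mathbb R\to\mathbb R$.

By parts 2 and 3 of Lemma 2, $\phi(y+f_\theta(t))=\phi(y)$ for all $y$ and $t$. The range of $f_\theta$ is a neighborhood of zero, so $\phi$ is constant.

Add a constant to each $V_\theta$ so that it agrees with $V_0$ on $U_\theta\cap U_0$. Then $V_{\theta'}-V_\theta$ vanishes on profiles containing $0,\theta,\theta'$, and therefore on all of $U_\theta\cap U_{\theta'}$. So we may define $W(u)=V_\theta(u)$ for any $\theta\in S(u)$.

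By (2), $W(u)-\sum_ig(u_i)$ is unchanged by duplication. Two profiles with the same set of levels can be turned into one profile by duplications and permutations. Thus $W$ has the form (1).

*Step 3: representation.* So far, $W$ represents comparisons between profiles of equal size that share a level. Let $u\in\mathbb R^n$ be nonconstant, and put $e=E(u)$. Choose $i,j$ with $u_i<e<u_j$.

Replacing $(u_i,u_j)$ by $(e,y)$ gives a worse profile when $y=u_i$ and a better one when $y=u_j$. Some $y$ therefore gives an indifferent profile. This profile has more entries equal to $e$, and it shares a level with $u$ because $n\ge3$. Repeating the step shows that

$$W(u)=\psi_n(E(u)),\qquad\text{where }\psi_n(t)=W(n*t).$$

Raising one entry at a time shows that $\psi_n$ is strictly increasing. Hence $W$ represents $\succcurlyeq$ on $\mathbb R^n$. Finally, $\psi_n$ maps the open interval $E(\{\theta\}\times\mathbb R^{n-1})$, which contains $\theta$, onto the interval $V_\theta(\{\theta\}\times\mathbb R^{n-1})$. So $\psi_n$ has no jump at any $\theta$, and $W$ is continuous. ∎

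The term $F$ cannot be omitted, as $\sum_iu_i+\min_iu_i$ shows. Since a profile may have all its entries distinct, one might suspect that $F$ can express almost anything. Proposition 1 shows that it cannot. Its last part uses the following version of Parfit's mere addition argument.

**Lemma 3.** *Let an SWO satisfy Anonymity, Weak Pareto, Pigou-Dalton Transfer, and Avoidance of the Sadistic Conclusion. Suppose that for every $n\ge3$ and $u\in\mathbb R^n$ there is $M$ with $((n-1)*M,-1)\succ u$. Then Avoidance of the Repugnant Conclusion fails.*

Proof. Given $u$ and $\varepsilon>0$, let $v=((n-1)*M,\,m*(\varepsilon/2))$. Then $v\succcurlyeq((n-1)*M,-1)\succ u$. For large $m$, the mean of $v$ is below $\varepsilon$. By (M) and Weak Pareto, $(n-1+m)*\varepsilon\succ v\succ u$. ∎

**Proposition 1.** *Let an SWO satisfy Anonymity and Strong Pareto and have a representation (1) as in Theorem 1, normalized by $g(0)=0$.*

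1. *For every bounded interval $I$ there is $C$ such that $|F(S(u))|\le C\log n$ for all $n\ge3$ and $u\in I^n$.*
2. *Under Replication Invariance, $\sum_ig(u_i)$ alone represents same-number comparisons.*
3. *Under Avoidance of the Sadistic Conclusion, $\succcurlyeq$ follows $W$ between profiles of any sizes, provided that each has a nonpositive and a nonnegative entry.*
4. *Under Pigou-Dalton Transfer and avoidance of both the sadistic and repugnant conclusions, $g$ is bounded above.*

Proof. 1. Let $S=\{s_1<\dots<s_k\}\subset I$ with $k\ge3$, and let $1<i<k$. Take $v$ with $S(v)=S\setminus\{s_i\}$. The inequalities $W(v,s_{i-1})<W(v,s_i)<W(v,s_{i+1})$ give

$$|F(S)-F(S\setminus\{s_i\})|<g(s_{i+1})-g(s_{i-1}).$$

The right-hand sides sum to at most $2\Delta$, where $\Delta=g(s_k)-g(s_1)$. So some interior level can be deleted while changing $F$ by at most $2\Delta/(k-2)$. Repeated deletion gives $|F(S)-F(\{s_1,s_k\})|\le2\Delta(1+\log k)$. Finally, $F(\{s,t\})=W(s,s,t)-2g(s)-g(t)$ is bounded for $s,t\in I$.

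2. Write $e=E(u)$. Both $u\sim n*e$ and $2\times u\sim 2n*e$ hold. Subtracting the two resulting equations for $W$ gives $\sum_ig(u_i)=ng(e)$.

3. By the replacement used in Step 3 above, with $0$ in place of $e$, each such profile is indifferent to one of the same size containing $0$. So suppose that $W(a,0)>W(b,0)$. Choose $j,l\ge1$ so that $(a,j*0)$ and $(b,l*0)$ have equal size. Duplicating $0$ does not change $W$. Lower $a$ slightly to $a'$ and raise $b$ slightly to $b'$, keeping $W(a',j*0)>W(b',l*0)$. For small $\varepsilon>0$,

$$(a,0)\succ(a',\varepsilon)\succcurlyeq(a',j*(-\varepsilon))\succ(b',l*\varepsilon)\succcurlyeq(b',-\varepsilon)\succ(b,0).$$

4. For $M>0$,

$$W((n-1)*M,-1)=g(M)-g(-1)+W((n-2)*M,-1,-1)\ge g(M)-g(-1)+W(n*(-1)).$$

If $g$ is unbounded above, Lemma 3 applies. ∎

The exponential rules of Kolm (1976) can now be derived without separability.

***Theorem 2.*** *Let an SWO on $U$ satisfy Anonymity, Strong Pareto, Continuity, Translation Invariance, Replication Invariance, and Avoidance of the Sadistic Conclusion. Then, for some $\kappa\in\mathbb R$, the total $\sum_ig_\kappa(u_i)$ represents same-number comparisons. The SWO also follows this total between profiles of any sizes that each have a nonpositive and a nonnegative entry.*

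*If Pigou-Dalton Transfer and Avoidance of the Repugnant Conclusion also hold, then $\kappa>0$. Every $\kappa>0$ occurs for some SWO satisfying all these axioms and Extended Continuity.*

Proof. Avoidability at Every Neutral Level holds, as noted in Section 2. By Theorem 1 and part 2 of Proposition 1, the representation (1) holds with $F=0$. Fact (T), applied to $E(s,s,t,t)$, allows us to take $g=g_\kappa$. Parts 3 and 4 of Proposition 1 give the next two claims, since $g_\kappa$ is bounded above only for $\kappa>0$.

For the last claim I use Sakamoto's device of adding to a bounded total a term that vanishes when someone has negative well-being. Put $P(u)=\sum_ie^{-\kappa u_i}$, and rank all profiles by

$$V(u)=\arctan\Big(\sum_ig_\kappa(u_i)\Big)+\max\{0,-\log P(u)\}.$$

For a fixed size, $V$ is a continuous, strictly decreasing function of $P$. This gives Extended Continuity and all the same-number axioms. A profile with a negative entry has $P>1$, so its second term is zero, and the sadistic conclusion is avoided. Finally, $V(m*1)<\pi/2+\kappa$ for all $m$, whereas $V(3*M)\to\infty$ as $M\to\infty$. ∎

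The first half of Theorem 2 also applies to positive incomes $y_i$ with a neutral income $y_0>0$, by setting $u_i=\log(y_i/y_0)$. Translation Invariance then means homotheticity. Among anonymous, continuous, strongly Paretian, homothetic, and replication-invariant rankings of incomes, only those of the power or logarithmic form of Atkinson (1970) are compatible with avoiding the sadistic conclusion.

I now drop Continuity and Strong Pareto and assume Cardinal Full Comparability. A far weaker requirement against sadism is then enough.

***Avoidance of the Extreme Sadistic Conclusion.*** There exist $x<0<y$ such that, for every list $a$ of length at least two, $(a,y,y)\succcurlyeq(a,x)$ and $(a,y)\succcurlyeq(a,x,x)$.

The level $x$ may be as terrible, and $y$ as wonderful, as the planner wishes. Critical-level utilitarianism satisfies this axiom for every critical level.

In what follows, put $w_n=-E(-1,(n-1)*0)$.

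**Lemma 4.** *Let an SWO satisfy Anonymity, Weak Pareto, Pigou-Dalton Transfer, Cardinal Full Comparability, and Avoidance of the Extreme Sadistic Conclusion. Then $1/n\le w_n\le1$. With $\rho_n=w_{n+1}/w_n$, every $u\in\mathbb R^n$ and $t\in S(u)$ satisfy*

$$E(u,t)-t=\rho_n\,(E(u)-t)\quad\text{if }E(u)<t.\tag{3}$$

*If $w_n<1$, there is also $\sigma_n\ge0$ such that, for all such $u$ and $t$,*

$$E(u,t)-t=\sigma_n\,(E(u)-t)\quad\text{if }E(u)\ge t.\tag{4}$$

*Moreover, $1/w_{n+1}-1/w_n$ equals a constant $d\ge0$ for all $n\ge3$.*

Proof. The function $E$ is symmetric, and $E(\lambda u+t)=\lambda E(u)+t$ for $\lambda>0$. If $u\ge v$ in every coordinate, then $u+\varepsilon\succ v$ for all $\varepsilon>0$, so $E(u)\ge E(v)$. It follows that $|E(u)-E(v)|\le\max_i|u_i-v_i|$ on $\mathbb R^n$. Pigou-Dalton transfers do not lower $E$, so $E(u)$ is at most the mean of $u$. This gives the bounds on $w_n$. Also,

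$$E(s,(n-1)*t)=w_ns+(1-w_n)t\qquad(s\le t).\tag{5}$$

Consider the set

$$K_n=\{(E(a,0),\,E(a,0,0)):a\in\mathbb R^{n-1}\},$$

which is closed under multiplication by positive numbers. No two of its points are strictly oppositely ordered in the two coordinates. Indeed, suppose that $E(a,0)>E(b,0)$ and $E(a,0,0)<E(b,0,0)$. Multiplying $a$ and $b$ by a large $\lambda$ makes both gaps exceed $y-x$. We then obtain the cycle

$$(\lambda a,y,y)\succcurlyeq(\lambda a,x)\succ(\lambda b,y)\succcurlyeq(\lambda b,x,x)\succ(\lambda a,y,y).$$

The set $K_n$ contains $(-w_n,-w_{n+1})$, and hence the ray $\{(\xi,\rho_n\xi):\xi<0\}$. A point with negative first coordinate that lies off this ray is oppositely ordered to a point of the ray with a nearby first coordinate. This proves (3) for $t=0$.

If $w_n<1$, then $E(0,(n-1)*1)>0$. So $K_n$ also contains a ray $\{(\xi,\sigma_n\xi):\xi\ge0\}$ with $\sigma_n\ge0$. The two rays form the graph of a continuous function on $\mathbb R$, and the same reasoning shows that $K_n$ equals this graph. This proves (4) for $t=0$. Translation gives both formulas for every $t$.

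Finally, let $u=(0,1,(n-2)*z)$, with $z$ so negative that $e=E(u)$ and $E(u,1)$ are negative. Duplicating $0$ and $1$ in the two possible orders gives, by (3),

$$1+\rho_{n+1}(\rho_ne-1)=\rho_{n+1}\big(1+\rho_n(e-1)\big).$$

Thus $1/\rho_{n+1}=2-\rho_n$, which says that $1/w_{n+2}-1/w_{n+1}=1/w_{n+1}-1/w_n$. The common difference is nonnegative because $1/w_n\ge1$ for all $n$. ∎

***Theorem 3.*** *Let an SWO on $U$ satisfy Anonymity, Weak Pareto, Pigou-Dalton Transfer, Cardinal Full Comparability, and Avoidance of the Extreme Sadistic Conclusion. Then, in all same-number comparisons, it follows a single function from one of the two families*

$$W_{\alpha,\beta}(u)=\sum_iu_i+\alpha\min_iu_i-\beta\max_iu_i\qquad(\alpha\ge0,\ 0\le\beta\le1),$$

$$L_\delta(u)=u_{(1)}+\delta u_{(2)}\qquad(0\le\delta\le1).$$

*Conversely, each of these functions represents the same-number comparisons of some SWO that satisfies these axioms and even Avoidance of the Sadistic Conclusion.*[3]

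Proof. I show that on each $\mathbb R^n$, the function $E$ is a positive multiple of one such function. Let $d$ be as in Lemma 4.

*Case 1: $d>0$.* Put $W(u)=E(u)/(dw_n)$ on $\mathbb R^n$. Then (3) becomes

$$W(u,t)=W(u)+t\tag{6}$$

for $t\in S(u)$ with $E(u)<t$.

For any $n\ge3$, continuity of $E$ allows us to choose $u=(0,1,(n-2)*z)$ with $W(u)=-1/2$. By (6), $W(u,0)=-1/2$ and $W(u,0,1)=1/2=W(u,1)$. Thus duplicating $0$ in $(u,1)$ leaves a positive value of $W$ unchanged. Since $w_{n+1}<1$, formula (4) applies and gives $\sigma_{n+1}=\rho_{n+1}$.

Hence (6) holds for every $t\in S(u)$ when $u$ has at least four entries. For three entries it holds at $t=\max_iu_i$: by (3) if $u$ is nonconstant, and directly otherwise. It follows that

$$W(u)=\sum_iu_i+F(S(u))$$

on $U$ for some $F$. Moreover, $F(\lambda S+t)=\lambda F(S)+\gamma t$ for $\lambda>0$, where $\gamma=1/(dw_n)-n$ does not depend on $n$.

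Next I show that interior levels do not affect $F$. Let $S$ and $S'$ be finite sets of rationals in $[0,1]$, each containing $0$, $1$, and at least one other point. Let $D$ be a common denominator. To *split* $D$ copies of a level $s$ is to replace them by $Ds$ ones and $D(1-s)$ zeros. Splitting preserves size and sum. For $r\in[0,1]$, it raises $\sum_i(u_i-r)^+$ by $D\tau_s(r)$, where

$$\tau_s(r)=\min\{s(1-r),\,r(1-s)\}.$$

We have $\min\{s,1-s\}\min\{r,1-r\}\le\tau_s(r)\le\min\{r,1-r\}$. So there is a positive integer $k$ with $k\sum_{s\in S'}\tau_s\ge\sum_{s\in S}\tau_s$ on $[0,1]$.

Let $p$ contain $D$ copies of each level in $S$, and let $q$ contain $kD$ copies of each level in $S'$. Let $\tilde p$ and $\tilde q$ be the lists obtained by splitting them completely. The profiles $u=(p,\tilde q)$ and $v=(\tilde p,q)$ satisfy the hypothesis of (M), so $W(v)\ge W(u)$. Their sums agree, $S(u)=S$, and $S(v)=S'$. Therefore $F(S')\ge F(S)$, and by symmetry equality holds.

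Every profile with minimum $0$ and maximum $1$ is a limit of profiles of the same size whose sets of levels are of this kind. By continuity of $W$, the function $F$ takes one value, say $-\beta$, on all finite sets with minimum $0$ and maximum $1$. The transformation rule for $F$ now gives

$$F(S)=\alpha\min S-\beta\max S,\qquad\alpha=\beta+\gamma.$$

The transfer from $(0,2,3)$ to $(1,1,3)$ gives $\alpha\ge0$. The transfer from $(0,1,3)$ to $(0,2,2)$ gives $\beta\ge0$. Finally, $W(0,0,1)\ge0$ gives $\beta\le1$.

*Case 2: $d=0$.* Now $w_n=w$ and $\rho_n=1$ for all $n$. If $w=1$, then (5) and monotonicity give $E=L_0$. So suppose that $w<1$.

Let $u=(0,(n-1)*1)$ and $e=E(u)=1-w\in(0,1)$. Duplicating $0$ and $1$ in the two orders gives $\sigma_ne=\sigma_{n+1}e$. So $\sigma_n$ equals a constant $\sigma$. Since

$$\sigma^me=E(u,m*0)\le\frac{n-1}{n+m}$$

for all $m$, we have $\sigma<1$.

Suppose that $\sigma>0$. Take $0<s<\sigma^2e$, and put $v=(u,s)$ and $e'=E(v)\ge\sigma e$. Then $e'>\sigma e'>s$. Duplicating $0$ and $s$ in $v$ in the two orders gives, by (4),

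$$s+\sigma(\sigma e'-s)=\sigma\big(s+\sigma(e'-s)\big).$$

This says that $(1-\sigma)^2s=0$, a contradiction. Thus $\sigma=0$, and every profile $u$ satisfies

$$E(u,t)=\min\{E(u),t\}\qquad(t\in S(u)).\tag{7}$$

Now let $u$ be any profile of size $n\ge4$. Raising its lowest entry to $u_{(2)}$ gives a profile that arises by duplicating $u_{(2)}$ in a profile of size $n-1$. So $E(u)\le u_{(2)}$, and (7) gives $E(u)=E(u,m*u_{(2)})$ for every $m$.

In $(u,m*u_{(2)})$, replace all entries except one lowest entry by their average $\mu_m$. By (M) and (5), $E(u)\le wu_{(1)}+(1-w)\mu_m$. As $m\to\infty$, $\mu_m\to u_{(2)}$. Monotonicity and (5) give the opposite bound, so

$$E(u)=wu_{(1)}+(1-w)u_{(2)}.$$

The formula extends to $n=3$ because $E(u)=E(u,u_{(3)})$ by (7). The transfer from $(0,2,2)$ to $(1,1,2)$ gives $w\ge1/2$. Hence $E=wL_\delta$ with $\delta=(1-w)/w\le1$.

*The converse.* Each of the functions is a nonzero weighted sum of $u_{(1)},\dots,u_{(n)}$ with nonnegative, nonincreasing weights. Thus it satisfies all the same-number axioms. Let $p$ have $m$ positive entries and $q$ have $l$ negative entries.

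For $W=W_{\alpha,\beta}$, rank all profiles by $W$. Then

$$W(a,p)\ge W(a,m*0)=W(a,l*0)\ge W(a,q).\tag{8}$$

For $L_\delta$, let $N(u)$ be the size of $u$ if $L_\delta(u)>0$, and zero otherwise. Rank profiles lexicographically by $(N,L_\delta)$. Profiles of equal size are then ranked by $L_\delta$. There are three possibilities.

- If $L_\delta(a,q)>0$, then $l=1$ and all entries of $a$ are positive. So $N(a,p)>N(a,q)$ when $m>1$, and monotonicity applies when $m=1$.
- If $L_\delta(a,q)\le0\le L_\delta(a,p)$, then $(a,p)\succcurlyeq(a,q)$ directly.
- If $L_\delta(a,p)<0$, then $a$ has a negative entry. The two lowest entries of $(a,m*0)$ do not depend on $m\ge1$. So (8) holds for $L_\delta$, and both profiles have $N=0$.

In each case $(a,p)\succcurlyeq(a,q)$. ∎

[3] The use of $E$ without a continuity axiom follows Roberts (1980). Mixtures of utilitarianism and maximin are axiomatized for a fixed population, on different grounds, by Bossert and Kamaga (2020). Combinations of a mean, a minimum, and a maximum also appear in decision theory (Chateauneuf et al. 2007).

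The original avoidance axiom also determines how the first family compares populations of different sizes.

***Theorem 4.*** *An SWO on $U$ satisfies Anonymity, Strong Pareto, Pigou-Dalton Transfer, Extended Continuity, Cardinal Full Comparability, and Avoidance of the Sadistic Conclusion if and only if there are $\alpha\ge0$ and $0\le\beta<1$ such that, for all $u,v\in U$ of any sizes,*

$$u\succcurlyeq v\leftrightarrow W_{\alpha,\beta}(u)\ge W_{\alpha,\beta}(v).$$

*The only such SWO that also satisfies Replication Invariance is total utilitarianism.*

Proof. These orderings satisfy the axioms by the converse part of Theorem 3, since all rank weights are positive when $\beta<1$.

Now assume the axioms. By Continuity, the function given by Theorem 3 represents same-number comparisons. Strong Pareto excludes $L_\delta$ and $\beta=1$. Write $W=W_{\alpha,\beta}$, and let $u\in\mathbb R^n$ and $v\in\mathbb R^m$ satisfy $W(u)>W(v)$.

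The number $W(z,z,j*0)$ does not depend on $j\ge1$, and it takes every real value as $z$ varies. Choose $z$ so that it lies strictly between $W(v)$ and $W(u)$. For small $\varepsilon>0$,

$$u\succ(z,z,(n-2)*\varepsilon)\succcurlyeq(z,z,(m-2)*(-\varepsilon))\succ v.$$

If instead $W(u)=W(v)$, then $u+\varepsilon\succ v\succ u-\varepsilon$ for all $\varepsilon>0$. Extended Continuity gives $u\sim v$.

Finally, Replication Invariance gives $E(k\times u)=E(u)$ for all $k$. For $u=(-1,0,1)$ we have $E(k\times u)=-(\alpha+\beta)/(3k+\alpha-\beta)$. This is constant in $k$ only if $\alpha=\beta=0$. ∎

In Theorem 4, the only ethical judgment imposed on populations of different sizes is that adding good lives is at least as good as adding bad ones. No axiom declares unaffected people irrelevant, and none says that adding a good life is an improvement.

The classification also answers Sakamoto's question of how to avoid both conclusions, for orderings with cardinal full comparability.

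***Theorem 5.*** *Let an SWO on $U$ satisfy Anonymity, Weak Pareto, Pigou-Dalton Transfer, Cardinal Full Comparability, Avoidance of the Sadistic Conclusion, and Avoidance of the Repugnant Conclusion. Then it follows $\min_iu_i$ in all same-number comparisons. Such an SWO can also satisfy Extended Continuity, or Strong Pareto, but none satisfies both Continuity and Strong Pareto.*

Proof. Every function in Theorem 3 other than $L_0$ tends to infinity along $((n-1)*M,-1)$ as $M\to\infty$, for each $n\ge3$. By Lemma 3, only $L_0$ remains. Under Continuity it represents same-number comparisons, contrary to Strong Pareto.

Ranking all profiles by $\min_iu_i$ satisfies the listed axioms and Extended Continuity. Ranking them lexicographically by $(\min_iu_i,\sum_iu_i)$ satisfies the listed axioms and Strong Pareto. In both cases the sadistic conclusion is avoided, because adding positive lives gives a weakly higher minimum and a higher sum than adding negative ones. The repugnant conclusion is avoided because $3*2\succ m*1$ for all $m\ge3$. ∎

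The last result shows that the failure of the Gini rule in the introduction is general, and that it is not confined to a few lives near neutrality.

***Theorem 6.*** *Let an SWO on $U$ satisfy Anonymity, Weak Pareto, Pigou-Dalton Transfer, Cardinal Full Comparability, and Replication Invariance. Suppose that it follows neither $\sum_iu_i$ in all same-number comparisons nor $\min_iu_i$ in all same-number comparisons. Then, for every $k\ge1$ and all $x<0<y$, there is a list $a$ such that*

$$(a,k*x)\succ(a,2k*y)\qquad\text{or}\qquad(a,2k*x)\succ(a,k*y).$$

Proof. Suppose that the conclusion fails for some $k,x,y$. Define $u\succcurlyeq'v\leftrightarrow k\times u\succcurlyeq k\times v$ for all $u,v\in U$. Then $\succcurlyeq'$ satisfies Avoidance of the Extreme Sadistic Conclusion. By Replication Invariance, it agrees with $\succcurlyeq$ in same-number comparisons.

By Theorem 3, $E$ is either $W_{\alpha,\beta}/(n+\alpha-\beta)$ or $L_\delta/(1+\delta)$. Also, $E(u)=E(j\times u)$ for all $j$. Letting $j\to\infty$ shows that $E$ is the mean in the first case and the minimum in the second. Both contradict the hypothesis. ∎

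Every such ordering therefore sometimes prefers adding arbitrarily many, arbitrarily terrible lives to adding a comparable number of arbitrarily good ones. No choice of critical levels, and no damping of the value of numbers, can prevent this.

# 4. Conclusion

Giving up independence appears to open a wide range of rules between utilitarianism and maximin. This study has shown that little of that range survives the original requirement against sadism, once same-number comparisons give no special role to the neutral level. Under the axioms of Theorem 1, the only possible departure from additivity depends on which levels are occupied. Under those of Theorem 4, it depends on the worst-off and the best-off person alone. Three points remain.

First, some premise about the neutral level is indispensable. Ranking all profiles by

$$\sum_iu_i-\Big(\sum_i\min\{u_i,0\}\Big)^2$$

satisfies Anonymity, Strong Pareto, Pigou-Dalton Transfer, Extended Continuity, and Avoidance of the Sadistic Conclusion. Yet it has no representation (1): the profiles $(0,0,-1)$ and $(-1,4,-1)$ are indifferent, and cease to be so when $-1$ is duplicated. A planner who wants such a rule must build the location of the neutral level into her theory of distribution among a fixed set of people.

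Second, the theorems concern populations of at least three. Nothing is claimed about the ranking of smaller populations, and Avoidance of the Repugnant Conclusion here requires a witness with at least three members.

Third, Theorem 3 does not describe how ties may be broken, and Theorem 1 relies on Continuity and Strong Pareto. A classification that dispenses with those two axioms and with Cardinal Full Comparability is left open. The family $L_\delta$ shows that it would contain rules outside the form (1).
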